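# Accelerated Asynchronous Optimization over Broadcast Networks with Unknown Poisson Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A strongly connected directed network of $N$ nodes must minimize an average of convex functions over a compact convex set of diameter $D$ in $\mathbb R^d$. Nodes can read a global time, but each computes and broadcasts only when its own Poisson clock ticks. The clock rates are unequal and unknown. Rabbat and Tsianos obtained convergence in expectation in this model, without a rate. For gradients that are $\Gamma$-Lipschitz on $\mathbb R^d$, we give an algorithm whose expected error at time $t$ is $O\big(\Gamma D^2(\tau^2+1/(N\lambda_{\min}^2))/t^2\big)$ plus an exponentially decaying term. Here $\tau$ is the mean flooding time and $\lambda_{\min}$ is the smallest rate. Assuming smoothness only on the constraint set adds a factor $\log t$. Convergence is also almost sure. The algorithm forwards every gradient; a variant with messages of $O(d)$ numbers replaces $\tau$ by a spanning-tree time. For large $t$ and high dimension, the bound for globally smooth objectives is optimal up to a universal constant on complete graphs and stars, for all rates. On expanders with equal rates it is optimal up to a factor $O(\log^2N)$.

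## I. INTRODUCTION

Each of $N\ge2$ nodes holds a convex function $f_i:\mathbb R^d\to\mathbb R$ and can evaluate its gradient. Together the nodes must solve

$$\text{minimize } f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to } x\in\mathcal X. \tag{1}$$

They work at different speeds and communicate by one-way broadcasts.

A synchronous method waits for the slowest node in every iteration. An asynchronous method need not wait, but it still needs that node's gradients. We ask how much time asynchrony can save when the speeds are not known.

### A. Related Work

Our model is that of Rabbat and Tsianos [1]. They weight the gradients in push-sum dual averaging by elapsed time, and their main theorem states that the expected error tends to zero. They leave almost sure convergence open. Later asynchronous methods for digraphs address the bias caused by uneven rates [2], [3], linear convergence under strong convexity [4], and constraints [5]. Synchronous acceleration on digraphs appears in [6].

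Acceleration with Poisson clocks is known for strongly convex problems on undirected graphs [7], [8]. In [8], nodes compute at equal rates and the number of gradients per node does not decrease with $N$. Tyurin and Richtárik [9] study bounded computation times. For unequal objectives, their bounds scale with the largest computation time. Glasgow and Wootters [10] analyze a non-accelerated server method with exponential work times.

In finite-sum optimization, variance reduction [11] combined with acceleration saves a factor $\sqrt N$ in gradient evaluations [12]–[14]. The closest result to our Lemma 2 is the analysis of ADIANA by He, Huang and Yuan [15]. Specialized to independent sampling with a known probability, it has the same leading term. These accelerated methods have a central coordinator and use the exact sampling probabilities.

Our recursion uses optimistic dual averaging with queries at the running average, as in [17], [18]. It also reweights the correction term of SAGA [11], which was studied without acceleration in [16].

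### B. Contribution

We strengthen the guarantee of [1] to an explicit accelerated rate, with almost sure convergence, on every strongly connected digraph. The algorithm is new. In the leading term, the slowest node's mean waiting time is divided by $\sqrt N$, apart from any delay it causes as a relay.

The method rests on two ideas. First, overweighting the SAGA correction gives acceleration when the sampling probabilities are known only within a constant factor. Second, nodes can decide after the fact which time slots count as iterations, so they need no coordinator and never wait.

We also prove lower bounds for all randomized algorithms, valid for large times and high dimension. For globally smooth objectives, these determine the optimal rate on several families of networks. On an expander of degree $\Delta$ with equal rates, the best possible speed-up over one iteration per local tick is $\min\{\Delta,\sqrt N\}$, within a factor $O(\log N)$. No worst-case guarantee that holds separately for each tick sequence can give such a speed-up.

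## II. MODEL AND PROBLEM SETUP

### A. Notation

Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $\operatorname{avg}_i$ means $\frac1N\sum_i$. Let $x^*$ solve (1), and put $f^*=f(x^*)$. We write
$$B_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle .$$
The letters $C$ and $c$ denote positive universal constants.

### B. Objective Functions

*Assumption 1:* Each $f_i$ is convex and continuously differentiable, and $\nabla f_i$ is $\Gamma$-Lipschitz on $\mathcal X$.

*Assumption 2:* The set $\mathcal X$ is non-empty, compact and convex, with diameter $D$.

We call the objectives *globally smooth* if their gradients are $\Gamma$-Lipschitz on all of $\mathbb R^d$. Let $L$ bound every $\|\nabla f_i\|$ on $\mathcal X$, and put $M=LD+L^2/(2\Gamma)$. Nodes know $\mathcal X$, $\Gamma$ and a common point $x_0\in\mathcal X$.

### C. Network Topology

*Assumption 3:* The digraph $G=(\mathcal N,\mathcal E)$ is strongly connected. Each node knows its own label and those of its out-neighbours.

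### D. Asynchronous Time Model

The nodes have independent Poisson clocks with unknown rates $\lambda_i>0$, and all can read the global time. At a tick, a node may query its oracle once in $\mathcal X$. It then broadcasts, and its out-neighbours receive the message immediately. Other local computation and storage are not charged.

For every $i$, place a token on $i$ and its out-neighbours. At each tick, let the ticking node copy all its tokens to its out-neighbours. We call this process a *flood*; it ends when every node has all $N$ tokens. Define

$$\tau=\mathbb E[\text{duration of a flood}],\qquad \sigma=\frac1{\sqrt N\lambda_{\min}},\qquad \rho=\tau+\sigma .$$

Adding ticks cannot delay a flood, and multiplying all rates by $a$ divides $\tau$ by $a$. Rate estimates that are correct within a factor two therefore give $\tau$ and $\sigma$ within a factor two.

## III. ALGORITHM DESCRIPTION

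### A. An Over-Corrected Recursion

Fix an integer $n\ge1$, weights $\gamma_i\ge2$ and a parameter $\beta>0$. With $m=\max_i\gamma_i$, set

$$a_k=\begin{cases}m(1-1/m)^{n-k},&0\le k\le n,\\ m+k-n,&n<k\le2n,\end{cases}\qquad A_0=ma_0,\quad A_k=A_{k-1}+a_k .$$

Start from $y_0=x_0$ and $z_0=\tilde g_0=g_i^0=0$. Let $\xi_i^k\in\{0,1\}$ indicate whether node $i$ supplies a gradient in round $k$. For $k=1,\dots,2n$, put

$$\begin{aligned}
v_k&=\Pi_{\mathcal X}\big(x_0-(z_{k-1}+a_k\tilde g_{k-1})/\beta\big),\\
y_k&=(A_{k-1}y_{k-1}+a_kv_k)/A_k,\\
g_i^k&=g_i^{k-1}+\xi_i^k\big(\nabla f_i(y_k)-g_i^{k-1}\big),\\
\tilde g_k&=\operatorname{avg}_i\big[g_i^{k-1}+\gamma_i(g_i^k-g_i^{k-1})\big],\\
z_k&=z_{k-1}+a_k\tilde g_k .
\end{aligned}\tag{2}$$

If node $i$ is sampled with probability $p_i$, the unbiased choice is $\gamma_i=1/p_i$. We take $\gamma_i$ between $2/p_i$ and $8/p_i$.

### B. Selecting Rounds After the Fact

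Every tick creates a *record* containing the node's label and out-neighbours, the time, and the gradient if one was evaluated. Each broadcast carries all records that the sender knows and has not yet broadcast.

For $T=1,2,4,\dots$, *stage $T$* runs (2) afresh during $[T,2T)$. At time $T$, each node reconstructs $G$ from its records. It estimates $\lambda_i$ by $\hat\lambda_i$, the number of recorded ticks of $i$ in $[0,T/2)$ divided by $T/2$. From these estimates it computes $\hat\tau$, $\hat\sigma$ and

$$\delta=4\hat\tau+\hat\sigma,\qquad n=\Big\lfloor\frac{T}{16\delta}\Big\rfloor,\qquad \gamma_i=\frac4{1-e^{-\hat\lambda_i\delta}}. \tag{3}$$

If these are undefined or $n=0$, the node only creates and forwards records during the stage.

The stage is divided into slots of length $2\delta$. A slot is *valid* if a flood started at its beginning ends by its midpoint. Validity depends only on $G$ and the ticks in the first half of the slot. At each midpoint, every node does the following.

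1. It uses its records to decide which earlier slots of the stage were valid.
2. It replays (2), treating the $k$th such slot as round $k$ and using the gradients recorded in that slot. It uses at most the first $2n-1$ such slots and obtains the next point $y$.
3. At its first tick in the second half of the current slot, if there is one, it evaluates its gradient at $y$.

At time $2T$, node $j$ replays once more. Its output $\hat x_j(t)$ for $2T\le t<4T$ is $y_{2n}$ if the replay reaches that point, and $x_0$ otherwise.

### C. Short Messages

Forwarding all records makes messages long. The following variant sends $O(d)$ numbers per message.

Choose a root, a spanning out-tree and a spanning in-tree. The *relays* are the root and the nodes with a child in either tree. An *echo* has three steps.

1. The root broadcasts at its next tick.
2. Every other relay repeats the broadcast at its first tick after hearing its out-tree parent.
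3. After repeating it and hearing reports from all its in-tree children that are relays, such a relay reports to its in-tree parent at its next tick.

The echo ends when the root has broadcast and has received the reports of its relay children. Let $\tau_e$ be the least mean duration over all choices of root and trees. The duration is the longest path in a fixed acyclic graph with independent exponential weights. Thus $\tau_e$ has the same monotonicity and scaling as $\tau$.

During $[T/2,T)$, the edges of $G$ and the tick counts for $[0,T/2)$ are spread one item per broadcast. Each node sends the oldest item that it has not yet sent in this period. At time $T$, nodes choose the best trees for the estimated rates, breaking ties by label. They set $\delta=\hat\tau_e+\hat\sigma$ and $n=\lfloor T/(20\delta)\rfloor$, and define $\gamma_i$ as in (3).

The root runs (2). Round $k$ consists of an echo carrying $y_k$, a pause of length $\delta$, and a second echo. A node's *window* lasts $\delta$ from the moment it obtains $y_k$. At its first tick in the window, if there is one, it computes $g_i^k-g_i^{k-1}$. It broadcasts this vector and $\gamma_i$ times it for its in-tree parent to accumulate; the root keeps its own. Reports in the second echo carry the two partial sums to the root. A node outputs $y_{2n}$ if it obtains that point during the stage, and $x_0$ otherwise.

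## IV. LIMITS IMPOSED BY THE CLOCKS AND THE NETWORK

In this section, algorithms may be randomized, may see function values, and may send arbitrary messages. They may know $G$, the rates and the whole tick sequence.

Fix an output node. Let $\varepsilon^*(t)$ be the smallest worst-case expected error at time $t$ of an output in $\mathcal X$. The worst case is over all dimensions and all globally smooth instances with $L\le\Gamma D$, where $\mathcal X$ is a ball of diameter $D$.

Let $\Lambda$ be the largest total rate of a node together with its out-neighbours. For disjoint sets $\mathcal U,\mathcal V$ of $\lceil N/4\rceil$ nodes each, consider the mean time for a token placed on $\mathcal U$ and its out-neighbours to reach some node of $\mathcal V$. Let $\chi$ be the largest such mean.

**Proposition 1:** On every strongly connected digraph and for all rates,

$$\liminf_{t\to\infty}t^2\varepsilon^*(t)\ge c\,\Gamma D^2\max\{\sigma,\,1/\Lambda,\,\chi\}^2. \tag{4}$$

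If instead the tick sequence is fixed and has $K\ge N$ ticks by time $t$, every algorithm has worst-case expected error at least $c\Gamma D^2N^2/K^2$.

We use the randomly rotated, flattened chain of Woodworth and Srebro [19]. Splitting a chain between distant sets of nodes follows [20].

Fix sets $\mathcal N_1,\dots,\mathcal N_J$ of $s$ nodes each. Give every node a *level*, initially zero. When a node of level $l<J$ ticks, its level becomes $l+1$ if it belongs to $\mathcal N_{l+1}$. After any tick, the out-neighbours raise their levels to at least that of the sender.

**Lemma 1:** If, with probability at least $1/2$, no node has level $J$ at time $t$, then every algorithm has worst-case expected error at least $\Gamma D^2s/(512NJ^2)$.

*Proof:* Centre $\mathcal X$ at the origin, and let $u_1,\dots,u_J$ be uniformly random orthonormal vectors. Put
$$b=\frac{D}{2\sqrt J},\qquad \eta=\frac b{2(J+1)},\qquad \psi(w)=\tfrac12(|w|-\eta)_+^2 .$$
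Write $x^{[0]}=b$ and $x^{[k]}=\langle u_k,x\rangle$, and define
$$f_i(x)=\frac\Gamma4\sum_{k:\,i\in\mathcal N_k}\psi\big(x^{[k-1]}-x^{[k]}\big).$$
These functions are convex and globally smooth. They all attain their minimum, zero, at $b\sum_ku_k\in\mathcal X$, so $L\le\Gamma D$.

If $|x^{[J]}|\le\eta/2$, then $\sum_k(|x^{[k-1]}-x^{[k]}|-\eta)_+\ge b/2$. By Cauchy–Schwarz,
$$f(x)\ge\frac{\Gamma s}{4N}\cdot\frac{b^2}{8J}=\frac{\Gamma D^2s}{128NJ^2}. \tag{5}$$

Consider a modified run in which a node whose level before its tick is $l$ gets an answer with the terms $k>l+1$ deleted. By induction over ticks, the state of a node of level $l$ depends only on the clocks, the random seeds and $u_1,\dots,u_l$. Given these, each $u_k$ with $k>l$ is uniform on the unit sphere of a $(d-l)$-dimensional space. Any query or output $x$ of that node thus has conditional second moment $\mathbb E\langle u_k,x\rangle^2\le D^2/(d-J)$.

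The expected number of ticks is finite. For large $d$, Markov's inequality and a union bound show that all these inner products are at most $\eta/2$ in absolute value with probability at least $3/4$. On this event, the deleted terms have zero value and gradient, so the true and modified runs agree. Hence (5) applies to the output with probability at least $1/4$. Averaging over the vectors gives a fixed hard instance. ∎

*Proof of Proposition 1:* We apply Lemma 1 four times.

*Slowest node.* Let every $\mathcal N_k$ consist of one fixed slowest node, and take $J=\lceil2\lambda_{\min}t\rceil$. Level $J$ requires $J$ ticks of that node, which has probability at most $1/2$.

*Neighbourhood rate.* Let every $\mathcal N_k=\mathcal N$, and take $J=\lceil6\Lambda t\rceil$. Level $J$ requires an increasing sequence of $J$ ticks, each at the previous node or one of its out-neighbours. The expected number of such sequences is at most $N(\Lambda t)^J/J!\le N2^{-J}$, which tends to zero.

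*Distant sets.* Suppose $\chi>0$, attained by $\mathcal U,\mathcal V$. Use $\mathcal U$ for odd $k$ and $\mathcal V$ for even $k$, with $J=2\lceil2t/\chi\rceil$. When an odd level first appears, place a token on $\mathcal U$ and its out-neighbours. The next level cannot appear before this token reaches $\mathcal V$. By the strong Markov property, the $J/2$ passage times are independent and identically distributed with mean $\chi$. Their sum exceeds $t$ with probability tending to one.

*Fixed sequence.* Cut the ticks into $J\le4K/N$ consecutive blocks of at most $\lfloor N/2\rfloor$ ticks. Let $\mathcal N_k$ consist of $\lceil N/2\rceil$ nodes that do not tick in block $k$. By induction, level $k$ has not appeared by the end of block $k$. ∎

The same argument covers synchronous methods, whose queries depend only on earlier rounds and whose rounds wait for every node. Take $\mathcal N_k=\mathcal N$ and let the level be the round number. For large $t$, the error is at least $c\Gamma D^2/(\lambda_{\min}t)^2$.

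## V. CONVERGENCE RESULT

**Theorem 1:** Let Assumptions 1–3 hold, and let $j$ be any node.

(a) For globally smooth objectives, the algorithm of Section III-B with $\beta=2568\,\Gamma$ satisfies, for all $t\ge2$,
$$\mathbb E f(\hat x_j(t))-f^*\le\frac{C\Gamma D^2}{t^2}\Big(\tau^2+\frac1{N\lambda_{\min}^2}\Big)+CNM\exp\Big(-\frac{ct}{\tau+1/\lambda_{\min}}\Big). \tag{6}$$

(b) Without global smoothness, take $\beta=2568\,r\Gamma$, where $r=\lceil2\log_2(2n)\rceil$. Then (6) holds with its first term multiplied by $\log(2+t/\rho)$.

(c) For the algorithm of Section III-C, parts (a) and (b) hold with $\tau_e$ in place of $\tau$ and with second term $C'Me^{-c't}$. The constants $C',c'>0$ depend on $G$ and the rates.

(d) In each case, $f(\hat x_j(t))-f^*=o(t^{-2}\log^3t)$ almost surely.

Parts (b)–(d) together improve the theorem of [1] under its own assumptions and with its order of message size. We first analyze the recursion.

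**Lemma 2:** Let the objectives be globally smooth, and let the $\xi_i^k$ be independent Bernoulli variables with means $p_i$. Suppose that $2\le\gamma_ip_i\le8$, $m\le8\sqrt N$ and $\beta=2568\,\Gamma$. Then
$$\mathbb Ef(y_{2n})-f^*\le\frac{\beta D^2}{n^2}+10Me^{-n/m}. \tag{7}$$

*Proof:* Sums over $k$ run from $1$ to $2n$. The points $v_k$ and $y_k$ are determined before round $k$ is sampled.

*Step 1: the weights.* For $1\le k\le n$, we have $A_{k-1}=(m-1)a_k$ and $a_k\le m$. For $l\ge0$, we have $A_{n+l}=m^2+lm+l(l+1)/2$. Since $m\ge2$, these give
$$a_k^2\le3A_{k-1},\qquad A_{2n}\ge m^2+n^2/2,\qquad A_0\le m^2e^{-n/m}. \tag{8}$$
Also $(1-1/m)a_{k+1}\le a_k$, so
$$(\gamma_i-1)a_{k+1}\le\gamma_ia_k,\qquad(\gamma_i-1)a_1\le A_0. \tag{9}$$

*Step 2: the stored gradients.* Global smoothness gives [21, Thm. 2.1.5]
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\Gamma B_i(x,y). \tag{10}$$
Put $\phi_i^0=f_i-\min_{\mathcal X}f_i+L^2/(2\Gamma)$. Set $\phi_i^k=B_i(\cdot,y_k)$ if $\xi_i^k=1$, and $\phi_i^k=\phi_i^{k-1}$ otherwise. Then $\phi_i^k$ is $f_i$ minus an affine function of slope $g_i^k$. On $\mathcal X$,
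$$\|\nabla\phi_i^k\|^2\le2\Gamma\phi_i^k,\qquad\phi_i^0\le M. \tag{11}$$

Write $e_i=\gamma_ip_i-1\in[1,7]$ and $d_i^k=\nabla\phi_i^{k-1}(y_k)$. Define the non-negative quantities
$$F_k=\mathbb Ef(y_k)-f^*,\qquad S_i^k=\mathbb E\phi_i^{k-1}(y_k),\qquad Q_i^k=\mathbb E\phi_i^k(x^*),$$
$$S_k=\operatorname{avg}_i e_ip_iS_i^k,\qquad W_k=\operatorname{avg}_i\gamma_ip_i\,\mathbb EB_i(y_{k-1},y_k).$$
We bound $R=\sum_ka_k\mathbb E\langle\tilde g_k,v_k-x^*\rangle$ from both sides.

*Step 3: a lower bound on $R$.* We have $a_k(v_k-x^*)=a_k(y_k-x^*)+A_{k-1}(y_k-y_{k-1})$. Hence, whenever $\phi-f_i$ is affine,
$$\begin{aligned}a_k\langle\nabla\phi(y_k),v_k-x^*\rangle={}&A_k\phi(y_k)-A_{k-1}\phi(y_{k-1})-a_k\phi(x^*)\\&+a_kB_i(x^*,y_k)+A_{k-1}B_i(y_{k-1},y_k).\end{aligned}$$

The conditional mean of $\tilde g_k$ is $\operatorname{avg}_i[\nabla f_i(y_k)+e_id_i^k]$. Apply the identity to $f_i$ and to $\phi_i^{k-1}$, and use
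$$Q_i^k=p_i\mathbb EB_i(x^*,y_k)+(1-p_i)Q_i^{k-1}.$$
This yields
$$\begin{aligned}a_k\mathbb E\langle\tilde g_k,v_k-x^*\rangle={}&A_kF_k-A_{k-1}F_{k-1}+A_{k-1}W_k\\&+\operatorname{avg}_ie_i\big[A_kS_i^k-A_{k-1}\mathbb E\phi_i^{k-1}(y_{k-1})\big]\\&+a_k\operatorname{avg}_i\big[\gamma_iQ_i^k-(\gamma_i-1)Q_i^{k-1}\big].\end{aligned}$$

A sample in round $k$ makes $\phi_i^k(y_k)$ zero, so $\mathbb E\phi_i^k(y_k)=(1-p_i)S_i^k$ for $k\ge1$. The second line therefore sums to at least $\sum_kA_kS_k-7A_0M$. By (9), the third line sums to at least $-A_0M$. Since $F_0\le M$,
$$R\ge A_{2n}F_{2n}+\sum_k(A_{k-1}W_k+A_kS_k)-9A_0M. \tag{12}$$
The terms $A_kS_k$ would vanish for the unbiased choice $e_i=0$. They will absorb the sampling variance.

*Step 4: an upper bound on $R$.* Let
$$\Phi_k=\min_{v\in\mathcal X}\Big\{\langle z_k,v\rangle+\frac\beta2\|v-x_0\|^2\Big\}.$$
The point $v_k$ minimizes the same expression with $z_{k-1}+a_k\tilde g_{k-1}$ in place of $z_k$. Strong convexity and Young's inequality give
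$$\Phi_k\ge\Phi_{k-1}+a_k\langle\tilde g_k,v_k\rangle-\frac{a_k^2}{2\beta}\|\tilde g_k-\tilde g_{k-1}\|^2 .$$
Since $\Phi_0=0$ and $\Phi_{2n}\le\langle z_{2n},x^*\rangle+\beta D^2/2$,
$$R\le\frac{\beta D^2}2+\sum_k\frac{a_k^2}{2\beta}\mathbb E\|\tilde g_k-\tilde g_{k-1}\|^2. \tag{13}$$

For $k\ge2$, expanding (2) gives
$$\begin{aligned}\tilde g_k-\tilde g_{k-1}={}&\operatorname{avg}_i\gamma_i(\xi_i^k-p_i)d_i^k+\operatorname{avg}_i\gamma_ip_i\big(\nabla f_i(y_k)-\nabla f_i(y_{k-1})\big)\\&-\operatorname{avg}_ie_ip_id_i^{k-1}-\operatorname{avg}_i(\gamma_i+e_i)(\xi_i^{k-1}-p_i)d_i^{k-1}.\end{aligned}$$
Use independence across nodes for the first and fourth terms, and Jensen's inequality for the other two. We have $m^2/N\le64$ and $\gamma_i+e_i\le2m$. By (10) and (11), the four second moments are at most $2\Gamma$ times
$$64S_k,\qquad8W_k,\qquad8S_{k-1},\qquad256S_{k-1},$$
respectively. The first term has mean zero given the earlier rounds, which determine the other three. Therefore
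$$\mathbb E\|\tilde g_k-\tilde g_{k-1}\|^2\le2\Gamma\,(64S_k+24W_k+792S_{k-1}). \tag{14}$$
Similarly, $\mathbb E\|\tilde g_1\|^2\le128\Gamma S_1+64L^2$.

Now $a_k^2\le3A_{k-1}$ and $\beta=3(64+792)\Gamma$. The sum in (13) is thus at most $\sum_k(A_{k-1}W_k+A_kS_k)+A_0M$. Comparing with (12),
$$A_{2n}F_{2n}\le\beta D^2/2+10A_0M,$$
and (8) gives (7). ∎

*Proof of Theorem 1:* (a) Fix $T$ with $2T\le t<4T$. Outputs lie in $\mathcal X$, so the error never exceeds $M$. If $T<128\rho$, the second term of (6) covers this bound. Assume $T\ge128\rho$.

Call the stage *good* if a flood started at $T/2$ ends by $T$, and every empirical rate on $[0,T/2)$ is within a factor two of the true rate. A flood ends within time $2\rho$ with probability at least $1/2$, independently on disjoint intervals. Together with Poisson tail bounds, this gives
$$\mathbb P(\text{not good})\le2^{-\lfloor T/(4\rho)\rfloor}+2Ne^{-\lambda_{\min}T/16}. \tag{15}$$

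Condition on a good history up to time $T$. All nodes know $G$ and compute the same parameters. These satisfy
$$\max\{2\tau,\rho/2\}\le\delta\le8\rho,\qquad n\ge\frac T{32\delta}\ge\frac T{256\rho}.$$
Put $p_i=1-e^{-\lambda_i\delta}$. Concavity of $1-e^{-x}$ gives $2\le\gamma_ip_i\le8$. Moreover,
$$m\le4\Big(1+\frac1{\hat\lambda_{\min}\delta}\Big)\le8\sqrt N,\qquad\frac nm\ge\frac{cT}{\tau+1/\lambda_{\min}} .$$

At the beginning of a slot, each existing record is held by its author and the author's out-neighbours. If the slot is valid, all nodes hold all those records by the midpoint. They then classify every earlier slot correctly. By induction, for $k\le2n$, all queries in the $k$th valid slot are made at the point $y_k$ of (2). Queries in invalid slots never enter these replays.

Validity depends on first halves of slots, and sampling on second halves. Given which slots are valid, the $\xi_i^k$ are therefore independent Bernoulli variables with means $p_i$, and Lemma 2 applies.

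The stage has at least $8n$ slots, each independently valid with probability at least $1/2$. By Hoeffding's inequality, at least $2n$ are valid except with probability $e^{-n}$. In that case every node outputs $y_{2n}$. Combining (7) and (15) proves (6).

(b) Project all gradients onto the linear space parallel to the affine hull of $\mathcal X$. This changes neither the points $v_k,y_k$ nor $B_i$ on $\mathcal X$. We use the Baillon–Haddad theorem for open convex sets [22]: if a convex function has a $\Gamma$-Lipschitz gradient on such a set, then there
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\Gamma\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle .$$
It applies on the relative interior of $\mathcal X$, and extends to $\mathcal X$ by continuity.

For $x,y\in\mathcal X$, let $h(s)=f_i(y+s(x-y))$ and $s_l=1-2^{-l}$. Let $w_l$ be the change of gradient along this segment from $s_l$ to $s_{l+1}$. Since $h'$ is non-decreasing and $1-s_{l+1}=s_{l+1}-s_l$,
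$$B_i(x,y)\ge\sum_{l=0}^{r-1}(1-s_{l+1})\big(h'(s_{l+1})-h'(s_l)\big)\ge\frac1\Gamma\sum_{l=0}^{r-1}\|w_l\|^2 .$$
The remaining change of gradient has norm at most $2^{-r}\Gamma D$. Hence
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2r\Gamma B_i(x,y)+\Gamma^2D^2/n^4 .$$

Repeat the proof of Lemma 2 with $r\Gamma$ in place of $\Gamma$. The bound (14) gains at most $C\Gamma^2D^2/n^4$, which adds at most $C\Gamma D^2/n^3$ to (7). On a good stage $n\le t/\rho$, so $r\le C\log(2+t/\rho)$. The rest of (a) is unchanged.

(c) There are $I=|\mathcal E|+N$ set-up items. Split $[T/2,T)$ into $NI$ equal intervals. If every node ticks in each interval, every item advances at least one hop per $I$ intervals and reaches all nodes. Thus, except with probability exponentially small in $T$, nodes share the graph and rate estimates correct within a factor two. Condition on such a history. Then $\delta$ is within a factor two of $\tau_e+\sigma$, and the conditions on $\gamma_i$ and $m$ in Lemma 2 hold as before.

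For the analysis, let the rounds continue past the end of the stage. Every window closes by the end of the pause, so the root executes (2) exactly.

Windows start at stopping times, have length $\delta$, and are disjoint for each node. Let $Z_{ik}(u)$ be the number of ticks of $i$ in its $k$th window up to time $u$, and let $\ell_{ik}(u)$ be the elapsed length of that window. For $\theta_{ik}\le0$,
$$\exp\sum_{i,k}\big[\theta_{ik}Z_{ik}(u)-\lambda_i(e^{\theta_{ik}}-1)\ell_{ik}(u)\big]$$
is a bounded martingale. Letting $u\to\infty$ shows that the final counts are independent Poisson variables with means $\lambda_i\delta$. Lemma 2 and its extension in (b) therefore apply.

The echo durations are independent and identically distributed, with exponential tails and mean at most $2\delta$. The $2n$ rounds thus take mean time at most $10n\delta\le T/2$. There are finitely many choices of trees, so a Chernoff bound makes the probability of an overrun exponentially small in $T$, uniformly over these histories. The expected error is at most that of $y_{2n}$ plus $M$ times the failure probabilities.

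(d) Let $E_s$ be the error of the output of stage $2^s$. In each case $\mathbb EE_s=O(s4^{-s})$. Thus $\sum_{s\ge1}4^ss^{-3}E_s$ has finite mean, and its terms tend to zero almost surely. ∎

## VI. EXAMPLES

We compare (4) with (6) for globally smooth objectives. The symbol $\asymp$ means equality within universal constants for all sufficiently large $t$.

*Complete graphs.* Here $\tau=0$, and no gradient needs forwarding. For all rates,
$$\varepsilon^*(t)\asymp\frac{\Gamma D^2}{N\lambda_{\min}^2t^2}.$$
This is smaller than the synchronous lower bound by a factor of order $N$. The same formula holds on any network with $\tau\le\sigma$.

*Stars.* This is the topology simulated in [1]. Let $N\ge3$, and let node 1 be the hub, linked in both directions to every leaf. A flood ends at the hub's next tick, and no token passes between leaves earlier. So $\tau=1/\lambda_1\le\chi$, and for all rates
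$$\varepsilon^*(t)\asymp\frac{\Gamma D^2}{t^2}\Big(\frac1{\lambda_1^2}+\frac1{N\lambda_{\min}^2}\Big).$$
Since $\tau_e\le1/\lambda_1$, short messages attain this rate.

*Expanders.* Let all rates equal $\lambda$ and all out-degrees equal $\Delta$. Suppose that at least $\alpha\Delta\min\{|\mathcal U|,N-|\mathcal U|\}$ edges leave every set $\mathcal U$.

If $q$ nodes hold a given token, then $q>\Delta$. A tick that reaches $l\le\Delta$ new nodes lowers $(N-q)/q$ by at least $Nl/(2q^2)$. Summing over the outgoing edges shows that the mean of $(N-q)/q$ decays at exponential rate at least $\alpha\Delta\lambda/2$. This quantity starts below $N$ and is at least $1/N$ until the token is everywhere. A union bound over tokens shows that a flood lasts longer than $u$ with probability at most $N^3e^{-\alpha\Delta\lambda u/2}$. Hence
$$\tau\le\frac{2(1+3\ln N)}{\alpha\Delta\lambda}.$$
Since $\Lambda=(\Delta+1)\lambda$, for large $t$ we obtain
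$$\frac{c\Gamma D^2}{\lambda^2t^2}\Big(\frac1{\Delta^2}+\frac1N\Big)\le\varepsilon^*(t)\le\frac{C\Gamma D^2}{\lambda^2t^2}\Big(\frac{\log^2N}{\alpha^2\Delta^2}+\frac1N\Big).$$

By Proposition 1, a fixed sequence of about $N\lambda t$ ticks forces worst-case error at least $c\Gamma D^2/(\lambda t)^2$ on any graph. The gain therefore relies on the clocks being independent of the objectives.

## VII. CONCLUSIONS

In the Poisson broadcast model of [1], unknown and unequal rates are compatible with accelerated and almost sure convergence. For globally smooth objectives, large times and high dimension, the resulting rate is optimal on complete graphs and stars, and nearly optimal on expanders with equal rates.

The upper and lower bounds do not match on every digraph, and the constants are large and have not been optimized. We do not know whether short messages can attain the expander rate, or whether the logarithm in Theorem 1(b) is necessary.
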